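\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption (A)}

\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\M}{\mathfrak{M}}

\begin{document}

\title{\bf A short proof of the risk bound for model selection in
generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abramovich and Grinshtein proved a nonasymptotic oracle inequality for the
Kullback-Leibler risk of complexity-penalized maximum likelihood in generalized
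linear models (GLM). We give a short, self-contained proof of it, for the same
penalties and with the same constants. The proof completes a square and bounds
one exponential moment. It uses no Kullback-Leibler projections, no analysis of
the estimator within individual models and no tail inequalities. It also covers
the empty model and structural constraints, and allows a smaller constant in the
penalty.
\end{abstract}

\section{Introduction} \label{sec:intr}
When a regression has many candidate predictors, a standard way to choose among
them is to maximize the likelihood minus a penalty on the number of predictors
used. Such a rule is justified by an oracle inequality, which compares its risk
with the best trade-off between approximation error and penalty. For Gaussian
regression, inequalities of this kind were developed by Birg\'e \& Massart
(2001, 2007); see Giraud (2021, Chapter 2) for a textbook account. Least squares
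with non-Gaussian errors is treated, for example, in Baraud (2010) and Rigollet
\& H\"utter (2023, Theorem 3.4).

For generalized linear models (GLM), the corresponding result is the main
theorem, Theorem 1, of Abramovich \& Grinshtein (2016), cited below as AG. It
supplies the upper bounds in their work on adaptive minimaxity and aggregation,
and was later applied to classification (Abramovich \& Grinshtein, 2019).
Their proof projects the true distribution on each model and splits the noise
into two dependent terms. It then combines the moment generating functions of
these terms, converts the result into a tail bound and integrates the tail.
Kwemou {\em et al.} (2015) obtained a related inequality for logistic regression,
with unspecified constants, from deviation bounds over pairs of models. We know
of no proof of the full theorem other than that of AG.

This paper gives a simpler proof. We add the true parameter to the span of each
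model. Completing a square then bounds the whole stochastic term by the squared
norm of one projection of the noise. A single exponential moment of this norm,
taken at a suitable scale, yields both the penalty and the remainder of AG.

The tools are classical. Enlarging a model by the true mean appears in the
Gaussian proof of Giraud (2021, Chapter 2), which is the closest argument we know;
it treats the added direction separately and applies Gaussian concentration to
the rest. Maximizing a linear process with a negative quadratic offset is the
theme of Liang {\em et al.} (2015). Bounding the selected term by a sum of
exponentials is familiar from Barron \& Cover (1991). Our only lemma combines the
sub-Gaussian bound of Rigollet (2012, Lemma 6.1) with the Gaussian averaging of
Hsu {\em et al.} (2012). AG cite both, and we prove the little that we need of
them. Our contribution is the arrangement of these tools, including the choice of
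scale and the treatment of the empty model, so that no constant is lost.

Section \ref{sec:ms} describes the setting and the estimator. Section
\ref{sec:main} states the theorem and compares the two proofs. Section
\ref{sec:extensions} records two by-products. The proof itself is in the Appendix.
The minimax lower bound of AG is a separate result and is not revisited.

\section{Model selection in GLM} \label{sec:ms}
\subsection{Notation and preliminaries} \label{subsec:setup}
Let $\bY=(Y_1,\ldots,Y_n)^t$ have independent components, where $Y_i$ has the
density $f_{\theta_i}$ from a natural exponential family
\begin{equation} \label{eq:model}
f_{\theta}(y)=\exp\left\{\frac{y\theta-b(\theta)}{a}+c(y,a)\right\},
\qquad \theta\in\R,
\end{equation}
with $a>0$ and a twice differentiable $b$. Thus $Y_i$ has mean $b'(\theta_i)$
and variance $ab''(\theta_i)$. We work under the assumption of AG.

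\begin{assumption}
\leavevmode
\begin{enumerate}
\item All the $\theta_i$ lie in a closed, possibly unbounded, interval $\Theta$.
\item For some $0<\cl\leq\cu<\infty$, we have $b''\leq\cu$ on $\R$ and
$b''\geq\cl$ on $\Theta$.
\end{enumerate}
\end{assumption}

Up to an additive term free of the parameter, the log-likelihood at
$\bzeta\in\R^n$ is
$\ell(\bzeta)=a^{-1}\sum_{i=1}^n\{Y_i\zeta_i-b(\zeta_i)\}$. All expectations are
taken under the true $\btheta=(\theta_1,\ldots,\theta_n)^t$, and the loss is the
Kullback-Leibler divergence
\begin{equation} \label{eq:kl}
KL(\btheta,\bzeta)=\mE\{\ell(\btheta)-\ell(\bzeta)\}
=\frac1a\sum_{i=1}^n\{b(\zeta_i)-b(\theta_i)-b'(\theta_i)(\zeta_i-\theta_i)\}.
\end{equation}

\subsection{The penalized maximum likelihood estimator} \label{subsec:penlik}
Let $X$ be a deterministic $n\times p$ design matrix of rank $r\geq1$. We do not
require $\btheta$ to lie in its column space. A model is a set
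$M\subseteq\{1,\ldots,p\}$, and its coefficient vectors form the set
$$
\cb_M=\{\bbeta\in\R^p:\ \beta_j=0\ \text{for}\ j\notin M,\ \ X\bbeta\in\Theta^n\}.
$$
As in AG, selection is over the family $\M$ of models with $|M|\leq r$; models
with $\cb_M=\emptyset$ are ignored. For a complexity penalty $Pen(\cdot)\geq0$, let
\begin{equation} \label{eq:penlik}
\widehat{\bbeta}_M\in\arg\max_{\bbeta\in\cb_M}\ell(X\bbeta),\qquad
\widehat M\in\arg\max_{M\in\M}\left\{\ell(X\widehat{\bbeta}_M)-Pen(|M|)\right\},
\end{equation}
with ties broken by any measurable rule. The maxima are attained because $\ell$
is strongly concave on each closed convex set $X\cb_M$. The estimator of
$\btheta$ is $\widehat{\btheta}=X\widehat{\bbeta}_{\widehat M}$.

\section{Main result} \label{sec:main}
\subsection{Upper bound for the Kullback-Leibler risk} \label{subsec:upper}

\begin{theorem}[Abramovich \& Grinshtein, 2016] \label{th:upper}
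Suppose that the observations follow (\ref{eq:model}) and satisfy Assumption (A).
Let $A>1$, and let the weights $L_1,\ldots,L_r>0$ and the penalty satisfy
\begin{equation} \label{eq:weights}
\sum_{k=1}^{r-1}\binom pk e^{-kL_k}+e^{-rL_r}\leq S
\end{equation}
and
\begin{equation} \label{eq:penalty}
Pen(k)\geq 2\,\frac{\cu}{\cl}\,k\left(A+2\sqrt{2L_k}+4L_k\right),
\qquad k=1,\ldots,r.
\end{equation}
Then the estimator defined by (\ref{eq:penlik}) obeys
\begin{equation} \label{eq:upper}
\mE KL(\btheta,\widehat{\btheta})\leq
\frac43\inf_{M\in\M}\left\{\inf_{\bbeta\in\cb_M}KL(\btheta,X\bbeta)+Pen(|M|)\right\}
+\frac{16}{3}\,\frac{\cu}{\cl}\,\frac{2A-1}{A-1}\,S.
\end{equation}
\end{theorem}

\subsection{Comparison with the original proof} \label{subsec:compare}
Both proofs compare the penalized likelihood of $\widehat{\btheta}$ with that of
a fixed competitor, and both use Taylor's formula for $b$. What remains is to
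control the inner product of the noise with $\widehat{\btheta}-\btheta$.

AG split this vector at the Kullback-Leibler projection of $\btheta$ on the
selected model. One part requires a strong convexity inequality around the
projection and a bound on the error of the maximum likelihood estimator within
the model. The other part requires its own moment generating function, and the
two are joined by the Cauchy-Schwarz inequality. We do not split the vector. We
use only that it lies in a space of dimension at most $|\widehat M|+1$ determined
by $\widehat M$, so these steps disappear. The extra dimension is absorbed by the
factor $e^{-1}$ in the inequality $x\leq\lambda e^{x/\lambda-1}$. The same
inequality leads directly from the exponential moment to the risk. It replaces
the Bernstein-type lemma of Birg\'e \& Massart (2007), the linearization of the
resulting deviation bound and the integration of the tail.

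\medskip
\noindent{\bf Remark 1.} The sum in (\ref{eq:weights}) has no term for the empty
model, and the final union bound in AG does not count that model. Our proof shows
that (\ref{eq:upper}) holds whether or not it competes, and in particular for the
usual choice $Pen(0)=0$. This is the only purpose of the variable $Q$ in the
Appendix.

\medskip
\noindent{\bf Remark 2.} AG assume that every $r$ columns of $X$ are linearly
independent. The proof below does not need this.

\section{Extensions} \label{sec:extensions}
The following statements are read off the proof in the Appendix and use its
notation. Theorem \ref{th:upper} does not depend on them.

\subsection{Structural constraints} \label{subsec:struct}
Suppose that only some models are admissible, as in Section 4.1 of AG. The sum in
(\ref{eq:sum}) then runs over those models only. Hence Theorem \ref{th:upper}
holds with $\binom pk$ replaced by the number of admissible models of size $k$.
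Moreover, the proof never uses convexity of $\cb_M$. Each $\cb_M$ may therefore
be replaced by an arbitrary subset, provided that measurable maximizers in
(\ref{eq:penlik}) exist.

\subsection{Other constants} \label{subsec:constants}
Let $0<\epsilon<1$ and $A\geq1$, and suppose that
$Pen(k)\geq\kappa u_k/(2\epsilon)$. In Step 1 take
$\bv=\epsilon\,\bw(\widehat{\btheta})/\kappa$. This replaces $3/4$ by $1-\epsilon$
and $2\kappa$ by $\kappa/(2\epsilon)$ in (\ref{eq:basic}). The derivation of
(\ref{eq:ER}) is unchanged, and is valid for $A=1$ because $h_k>0$. Thus
\begin{multline} \label{eq:general}
(1-\epsilon)\,\mE KL(\btheta,\widehat{\btheta})\leq
\inf_{M\in\M}\left\{\inf_{\bbeta\in\cb_M}KL(\btheta,X\bbeta)+Pen(|M|)\right\}\\
+\frac{\cu}{\epsilon\cl}\left(2+\frac{1}{A-1+\min_k\sqrt{2L_k}}\right)S.
\end{multline}
So the leading constant can be any number above one, and the remainder stays
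bounded as $A\downarrow1$.

As an example, consider the penalty
$$
Pen(k)=C\,\frac{\cu}{\cl}\,k\ln\frac{pe}{k}\quad(1\leq k<r),\qquad
Pen(r)=C\,\frac{\cu}{\cl}\,r,
$$
for which AG require $C>16$. Any $C>4$ is enough. Put $\gamma=\sqrt C/2>1$,
$\epsilon=1/\gamma$, $A=1$, $L_k=\gamma\ln(pe/k)$ for $k<r$ and $L_r=\gamma$.
Since $L_k\geq1$, we have $u_k\leq8kL_k$, which gives
$Pen(k)\geq\kappa u_k/(2\epsilon)$. Since $\binom pk\leq(pe/k)^k$, condition
(\ref{eq:weights}) holds with $S=\sum_{k\geq1}e^{-(\gamma-1)k}$. Now let
$\btheta=X\bbeta$, where $\bbeta$ has at most $p_0$ nonzero entries and
$1\leq p_0\leq r$. In (\ref{eq:general}) choose either a model of size $p_0$
containing the support of $\bbeta$, or $r$ linearly independent columns. This gives
$$
\mE KL(\btheta,\widehat{\btheta})\leq
C_1\,\frac{\cu}{\cl}\,\min\left(p_0\ln\frac{pe}{p_0},\,r\right),
$$
the rate of AG, with $C_1$ depending only on $C$.

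\section*{Appendix}
Write $\kappa=\cu/\cl$, and rescale the noise and the parameter as
$$
\bz=\frac{\bY-\mE\bY}{\sqrt{a\,\cu}},\qquad
\bw=\bw(\bzeta)=\sqrt{\frac{\cu}{a}}\,(\bzeta-\btheta).
$$
By (\ref{eq:kl}) and Taylor's formula,
\begin{equation} \label{eq:identity}
\ell(\bzeta)-\ell(\btheta)=\bz^t\bw-KL(\btheta,\bzeta),\qquad
KL(\btheta,\bzeta)=\frac{1}{2\,\cu}\sum_{i=1}^n b''(s_i)\,w_i^2,
\end{equation}
for some $s_i$ between $\theta_i$ and $\zeta_i$. By Assumption (A), the divergence
is at most $\|\bw\|^2/2$ for all $\bzeta\in\R^n$, and at least
$\|\bw\|^2/(2\kappa)$ for $\bzeta\in\Theta^n$.

\begin{lemma} \label{lem:moment}
If $P$ is a deterministic orthogonal projection of rank at most $d$ and
$\lambda>2$, then $\mE\,e^{\|P\bz\|^2/\lambda}\leq e^{d/(\lambda-2)}$.
\end{lemma}

\begin{proof}
The likelihood ratio $e^{\ell(\bzeta)-\ell(\btheta)}$ has mean one, so
(\ref{eq:identity}) gives
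$\mE\,e^{\bz^t\bw}=e^{KL(\btheta,\bzeta)}\leq e^{\|\bw\|^2/2}$ for every
$\bw\in\R^n$. Let $\bg\sim N(0,I_n)$ be independent of $\bz$. Conditioning first
on $\bz$ and then on $\bg$, we get
$$
\mE\,e^{\|P\bz\|^2/\lambda}=\mE\,e^{\sqrt{2/\lambda}\;\bz^tP\bg}
\leq\mE\,e^{\|P\bg\|^2/\lambda}
=\left(1+\frac{2}{\lambda-2}\right)^{\mathrm{rank}(P)/2},
$$
and the last expression is at most $e^{d/(\lambda-2)}$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:upper}}
Put $u_0=0$ and $u_k=k(A+2\sqrt{2L_k}+4L_k)$ for $k\geq1$, so that
$Pen(k)\geq2\kappa u_k$.

\medskip
\noindent{\em Step 1.}
Define
$$
\bv=\frac{\bw(\widehat{\btheta})}{4\kappa},\qquad
R=2\bz^t\bv-\|\bv\|^2-u_{|\widehat M|}.
$$
Since $\widehat{\btheta}\in\Theta^n$, we have
$KL(\btheta,\widehat{\btheta})\geq8\kappa\|\bv\|^2$, and (\ref{eq:identity}) gives
$$
\ell(\widehat{\btheta})-\ell(\btheta)+\tfrac34KL(\btheta,\widehat{\btheta})
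=4\kappa\,\bz^t\bv-\tfrac14KL(\btheta,\widehat{\btheta})
\leq2\kappa R+Pen(|\widehat M|).
$$
Fix $M\in\M$ and $\bbeta\in\cb_M$. By (\ref{eq:penlik}),
$\ell(\widehat{\btheta})-Pen(|\widehat M|)\geq\ell(X\bbeta)-Pen(|M|)$, and so
\begin{equation} \label{eq:basic}
\tfrac34KL(\btheta,\widehat{\btheta})\leq
\ell(\btheta)-\ell(X\bbeta)+Pen(|M|)+2\kappa R.
\end{equation}
The mean of $\ell(\btheta)-\ell(X\bbeta)$ is $KL(\btheta,X\bbeta)$. It therefore
suffices to prove that $\mE R\leq2S(2A-1)/(A-1)$.

\medskip
\noindent{\em Step 2.}
For $1\leq|M|<r$, let $P_M$ be the orthogonal projection on the span of $\btheta$
and the columns of $X$ indexed by $M$. For $|M|=r$, use $\btheta$ and all the
columns, so that these models share one projection. In both cases $P_M$ has rank
at most $|M|+1$.

If $\widehat M\neq\emptyset$, then $P_{\widehat M}\bv=\bv$, and completing the
square gives $R\leq\|P_{\widehat M}\bz\|^2-u_{|\widehat M|}$.
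If $\widehat M=\emptyset$, then $\bv$ equals the deterministic vector
$\bv_0=\bw(\mathbf 0)/(4\kappa)$, and the inequality $2x-y\leq x^2/y$ for $y>0$ gives
$$
R+1=2(1+\bz^t\bv_0)-(1+\|\bv_0\|^2)\leq
\frac{(1+\bz^t\bv_0)^2}{1+\|\bv_0\|^2}=:Q.
$$
Here $Q\geq0$, and $\mE Q\leq1$ because the $z_i$ are independent and centered,
with variances at most one.

Recall that $x\leq\lambda e^{x/\lambda-1}$ for all $x\in\R$ and $\lambda>0$.
Hence, whichever model is selected, for any $\lambda_1,\ldots,\lambda_r>0$,
\begin{equation} \label{eq:sum}
R+1\leq Q+\sum_{k=1}^r\ \sum_{|M|=k}
\lambda_k\exp\left\{\frac{\|P_M\bz\|^2+1-u_k}{\lambda_k}-1\right\},
\end{equation}
where the inner sum for $k=r$ contains just one representative model.

\medskip
\noindent{\em Step 3.}
Take $\lambda_k=4+2/h_k$, where $h_k=A-1+\sqrt{2L_k}$. As $h_k\geq\sqrt{2L_k}$,
$$
\frac{\lambda_k}{\lambda_k-2}+\lambda_kL_k
=1+\frac{h_k}{1+h_k}+4L_k+\frac{2L_k}{h_k}
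\leq1+h_k+4L_k+\sqrt{2L_k}=\frac{u_k}{k}.
$$
By Lemma \ref{lem:moment} with $d=k+1$, a term of size $k$ in (\ref{eq:sum}) has
mean at most
$$
\lambda_k\exp\left\{\left(\frac{k}{\lambda_k-2}-\frac{u_k}{\lambda_k}\right)
+\left(\frac{1}{\lambda_k-2}+\frac{1}{\lambda_k}-1\right)\right\}.
$$
The first bracket is at most $-kL_k$ by the preceding display, and the second is
negative since $\lambda_k>4$. Taking expectations in (\ref{eq:sum}) and using
$\mE Q\leq1$ and (\ref{eq:weights}), we obtain
\begin{equation} \label{eq:ER}
\mE R\leq S\max_k\lambda_k.
\end{equation}
Finally, $\lambda_k\leq4+2/(A-1)=2(2A-1)/(A-1)$, which is the bound required in
Step 1. \qed

\end{document}
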